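# Generalization in Max-Aggregation Networks: Sharp Width-Free Bounds on the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph and convolutional networks aggregate features by taking a maximum over a neighborhood of size $\Delta$. For one such layer with norm-bounded weights, the sample complexity is known to scale with $\log\Delta$. In this paper, we determine the dependence on $\Delta$ for networks of any depth $L$ and unrestricted width, under the two classical norm constraints. If every neuron has bounded $\ell_1$ norm, the sample complexity scales with $(\log\Delta)^L$. It can be exponential in the depth even when $\Delta=2$ and the network is $1$-Lipschitz, whereas without aggregation it is at most linear. If every layer has bounded Frobenius norm, the sample complexity scales with $(\log \Delta)^2$ at every depth $L\ge2$, and it is polynomial in the depth. We prove upper and lower bounds in both cases. The upper bounds measure how much information a noisy copy of the network must retain to reproduce its output. The lower bounds make the network run a sum-check protocol.

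## 1 Introduction

Neural networks often generalize with many more parameters than training examples. One explanation is that their capacity is controlled by the magnitude of the weights. For feedforward ReLU networks, two constraints are known to give bounds that do not depend on the width: the $\ell_1$ norm of each neuron and the Frobenius norm of each layer [4, 25]. Golowich, Rakhlin, and Shamir [14] show that under either constraint the sample complexity grows at most linearly with the depth. Our work asks what becomes of these guarantees when the layers also take maxima.

As a concrete example, consider a graph neural network in which each node receives the coordinatewise maximum of its neighbors' messages. This rule is used in GraphSAGE [16] and in networks that learn to execute graph algorithms [31]. On a grid, it is max pooling. A maximum over $\Delta$ values has no parameters and is $1$-Lipschitz in the maximum norm. One might therefore expect it to have little effect on generalization.

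Existing tools do not confirm this. Applying vector contraction [23] at each of $L$ layers multiplies the sample complexity by $(C\Delta)^L$. The path-norm bound of Gonon et al. [15] covers max pooling, at the price of a factor $\Delta^{2L}$. For a single pooling layer, Vardi, Shamir, and Srebro [29] prove that a factor $\log\Delta$ is both sufficient and necessary. This leaves a basic question for deep networks: do the logarithmic costs of the layers add, or do they multiply?

We show that the answer depends on the norm. Our analysis replaces the network by a noisy copy. To survive a maximum, a noisy neuron has to be repeated about $\log\Delta$ times. Under Frobenius constraints, all neurons in a layer can share these repetitions. Under $\ell_1$ constraints they cannot, and the repetitions compound.

**Our Contribution.** We highlight two results, both valid at every width.

- First, under $\ell_1$ constraints, each aggregation layer multiplies the sample complexity by $\Theta(\log\Delta)$ (Theorems 3.1 and 3.3). The lower bound holds on one fixed tree. It rules out every bound that is polynomial in the depth, the inverse accuracy, and the logarithms of the degree, dimension, and width.
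- Second, under Frobenius constraints, the sample complexity at accuracy $\epsilon$ is $(\log\Delta)^2/\epsilon^2$ for every $L\ge2$, up to factors polynomial in $L$ and $\log(1/\epsilon)$ (Theorems 3.2 and 3.4).

Thus the exponent of $\log\Delta$ is exactly $L$ for the first class and $\min\{L,2\}$ for the second. We also extend the upper bounds to convolutions and other aggregators, and we give a degree-free bound for attention with bounded scores.

## 2 Related Work

**Norm-Based Generalization Bounds:** Width-free bounds for deep networks are usually proved by peeling off one layer at a time [5, 14, 25]. Later work allows general Lipschitz activations [22, 32]. These arguments need an activation that acts on one number at a time, which excludes pooling.

**Pooling and Graph Neural Networks:** Bounds for deep convolutional networks count parameters [20] or use norms that can hide a polynomial factor in the width [19]. A logarithmic dependence on the size of one maximum appears in multi-instance learning [27] and in [29], which is closest to our work. Bounds for graph neural networks mostly concern linear aggregation and depend on the width [12, 17, 28]. We use the PAC-Bayesian technique of injecting Gaussian noise into the weights, as in [24] and, for graphs, [17, 28].

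**Randomized Approximation:** Our complexity measure is a relative-entropy variant of the approximate description length of Daniely and Granot [9, 10]. They also use medians of independent estimators and telescoping over accuracies. We draw on Maurey's sampling argument [26], entropy bounds for convex hulls [6], multilevel Monte Carlo [11, 13], and chained PAC-Bayesian bounds [3].

**Interactive Proofs:** Our lower bound adapts the sum-check protocol [21] in its communication form [1]. Analogous tradeoffs between rounds and communication are known for streaming interactive proofs [7, 18]. We show that such a protocol can be carried out by shared weights of norm one.

## 3 Sharp Generalization Bounds for Max-Aggregation Networks

We begin with the model. We then state the upper bounds, compare them with earlier results, and give lower bounds with the same dependence on the degree.

### 3.1 Problem setup

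An example is a triple $x=(G,X,o)$. Here $G$ is a finite directed graph, $X_u\in\mathbb R^d$ is the feature vector of node $u$, and $o$ is the node at which we predict. Each node $v$ has a neighborhood $\Gamma(v)$ of size at most $\Delta$, where $\Delta\ge2$. For a real function $z$ on the nodes, define
$$
(Tz)(v)=\max_{u\in\Gamma(v)}\max\{z(u),0\},
$$
with value zero if $\Gamma(v)$ is empty.

**Max-aggregation networks.** Let $W^{(t)}_j$ denote row $j$ of the weight matrix $W^{(t)}$. Starting from $h^{(0)}(u)=X_u$, the network computes
$$
h^{(t)}_j=T\big(\langle W^{(t)}_j,h^{(t-1)}\rangle\big)\quad(t=1,\dots,L),\qquad f(x)=\langle w,h^{(L)}(o)\rangle .
$$
The widths are arbitrary. We study two classes:

- In $\mathcal H_1$, the vector $w$ and all rows $W_j^{(t)}$ have $\ell_1$ norm at most one, and $\|X_u\|_\infty\le1$.
- In $\mathcal H_F$, we have $\|w\|_2\le1$, $\|W^{(t)}\|_F\le1$, and $\|X_u\|_2\le1$.

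By homogeneity, other norm bounds amount to dividing the accuracy by their product.

**Sample complexity.** With independent uniform signs $\sigma_i$, let
$$
\mathcal R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_if(x_i).
$$
Let $N(\mathcal H,\epsilon)$ be the least $N$ such that $\mathcal R_m(\mathcal H)\le\epsilon$ for all $m\ge N$. Consider a $1$-Lipschitz loss with values in $[0,1]$ and $m\ge N(\mathcal H,\epsilon)$ independent samples. With probability $1-\delta$, every $f\in\mathcal H$ then has generalization gap at most $2\epsilon+\sqrt{\log(1/\delta)/(2m)}$, by the standard Rademacher bound (see [5]).

A class *shatters* $x_1,\dots,x_m$ with margin $\epsilon$ if there is a threshold $\tau$ such that, for every sign pattern $\sigma$, some $f$ satisfies $\sigma_i(f(x_i)-\tau)\ge\epsilon$ for all $i$. Shattering $m$ points with margin $2\epsilon$ implies $N(\mathcal H,\epsilon)>m$. Shattering also yields lower bounds for arbitrary learning algorithms [2].

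**Notations.** We write $c,C$ for positive absolute constants. We regard a neuron as a function of the example by evaluating it at $o$.

### 3.2 Main results

To see where a logarithm comes from, consider one neuron $T(\langle w,X\rangle)$ with $\|w\|_2\le1$ and features of Euclidean norm at most one. Adding Gaussian noise of variance $\tau^2$ to $w$ moves the output by $O(\tau\sqrt{\log\Delta})$. The noisy weights have relative entropy at most $1/(2\tau^2)$ from pure noise. Hence $O(\epsilon^{-2}\log\Delta)$ units of information reproduce the neuron to accuracy $\epsilon$. Our first result says that each further layer costs another factor of this kind.

**Theorem 3.1.** *For all $L\ge1$, $\Delta\ge2$, $d\ge1$, and $\epsilon\in(0,1/2]$,*
$$
N(\mathcal H_1,\epsilon)\le\left[C\log\Delta\cdot\Big(1+\frac{\log(1/\epsilon)}L\Big)^2\right]^L\frac{\log(2d)}{\epsilon^2}.
$$

Under Frobenius constraints, the compounding stops after the second layer.

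**Theorem 3.2.** *For all $L\ge1$, $\Delta\ge2$, $d\ge1$, and $\epsilon\in(0,1/2]$,*
$$
N(\mathcal H_F,\epsilon)\le\frac{C\,L^7(\log\Delta)^2\log^5(1/\epsilon)}{\epsilon^2}.
$$

### 3.3 Comparison with prior art

Table 1 lists bounds on $\epsilon^2N$, omitting constants and logarithmic factors in $1/\epsilon$.

| | $\ell_1$ constraints | Frobenius constraints |
|---|---|---|
| No aggregation [14] | $L+\log d$ | $L$ |
| One pooling layer [29] | – | $\widetilde\Theta(\log\Delta)$ |
| Path norm, fixed graph [15] | $\Delta^{2L}(L\log\Delta+\log d)$ | – |
| **Our upper bounds** | $(C\log\Delta)^L\log d$ | $L^7(\log\Delta)^2$ |
| **Our lower bounds** | $\max\{\tfrac14\log_2\Delta,\ 1.14\}^L\log d$ | $(\log\Delta)^2$ for $L\ge2$ |

*Table 1: Dependence on the degree and depth. The lower bounds are for small $\epsilon$ and large $d$.*

- The bound of [15] does not use weight sharing. For shared weights, we reduce its cost per pooling layer from $\Delta^2$ to $O(\log\Delta)$.
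- One can also apply maximum-norm covering arguments, such as those in [27], once per layer. This produces a factor $(\log(m\Delta))^{O(L)}$ for both classes. Our results identify the exact exponent for $\mathcal H_1$ and show that it does not grow with $L$ for $\mathcal H_F$.

### 3.4 Matching lower bounds

Our instance for $\mathcal H_1$ has three features:

- The graph is the complete $\Delta$-ary tree of height $L$, that is, a pooling pyramid with disjoint windows.
- Only the leaves have nonzero features.
- Only the first weight matrix depends on the labels. All later rows compute averages.

**Theorem 3.3.** *Let $q$ be a prime power and $g$ a positive integer. Set*
$$
k=\lfloor L/g\rfloor,\qquad b=1+\lfloor g\log_q\Delta\rfloor,\qquad\alpha=1-1/q.
$$
*Suppose that $\epsilon\le\alpha^k/8$ and $d\ge\max\{4^q,(q^k\Delta^L)^2\epsilon^{-16}\}$. Then $\mathcal H_1$ shatters at least*
$$
\frac cq\,(\alpha^2b)^k\,\frac{\log d}{\epsilon^2}
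$$
*examples on this tree with margin $2\epsilon$.*

Three choices of $q$ are informative. In each case, $d$ is as large as the theorem requires.

1. Taking $q=2$ and $g=1$ gives $N(\mathcal H_1,\epsilon)\ge c(\frac14\log_2\Delta)^L\epsilon^{-2}\log d$ for $\epsilon\le2^{-L-3}$. At $\epsilon=2^{-L-3}$, this matches Theorem 3.1 up to a constant factor per layer.
2. Taking $q=4$ and $g=6$ gives $\alpha^2b\ge9/4$. Hence $N(\mathcal H_1,\epsilon)\ge c\,1.14^L\epsilon^{-2}\log d$ in the same range, even for $\Delta=2$.
3. Taking a power of two $q\in[2L,4L)$ gives $\alpha^k\ge1/2$, so every $\epsilon\le1/16$ is allowed. The choices $g=1$ and $g=\log_2q$ yield
$$
N(\mathcal H_1,\epsilon)\ge\frac cL\max\left\{\Big(\frac{\log\Delta}{\log4L}\Big)^L,\ 2^{L/\log_2(4L)}\right\}\frac{\log d}{\epsilon^2}.
$$

In particular, for fixed $L$ and fixed $\epsilon\le1/16$, the sample complexity is $\Theta((\log\Delta)^L\log d)$. For $\Delta=2$ and $\epsilon=1/16$, the last construction needs dimension and width only $2^{O(L)}$. This excludes the polynomial bounds mentioned in the introduction.

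Two rounds of the construction also fit within the Frobenius constraints.

**Theorem 3.4.** *If $L\ge2$, $\epsilon\le1/8$, and $d\ge\Delta/\epsilon^2$, then $\mathcal H_F$ shatters at least $c(\log\Delta)^2/\epsilon^2$ examples with margin $2\epsilon$.*

**Remark 3.5.** Both constructions remain valid if the trees are made undirected or given self-loops. A node at height greater than $t$ has output zero in layer $t$, so the additional messages do not change any relevant maximum.

## 4 Proof Techniques and Extensions

The upper bounds have two parts:

- **Part I:** We bound the Rademacher complexity by the information in a noisy copy of the network.
- **Part II:** We construct such copies one layer at a time.

**Part I:** *From noisy copies to generalization.*

**Definition 4.1.** A class $\mathcal F$ has *cost* $K$ at *accuracy* $\epsilon$ if there are a prior $P$ on a parameter space and functions $\phi_\theta$, measurable in $\theta$, with the following property. For each $f\in\mathcal F$, some distribution $Q_f$ satisfies
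$$
\mathrm{KL}(Q_f\|P)\le K,\qquad\mathbb E_{\theta\sim Q_f}\big(\phi_\theta(x)-f(x)\big)^2\le\epsilon^2\quad\text{for every }x.
$$
We call $\phi_\theta$, with $\theta\sim Q_f$, a *noisy copy* of $f$.

**Lemma 4.2.** *Suppose $\mathcal F$ is bounded by one and has cost $K_\ell$ at accuracy $2^{-\ell}$, where $K_1\le\dots\le K_J$. Then*
$$
\mathcal R_m(\mathcal F)\le2^{-J}+6\sum_{\ell=1}^J2^{-\ell}\sqrt{K_\ell/m}.
$$

**Part II:** *The cost of a layer.* Fix $\eta\in(0,1]$. For $A\ge1$, call a class *$A$-regular* if it is bounded by one and has cost $A\epsilon^{-2-\eta}$ at every accuracy $\epsilon\in(0,1]$.

**Lemma 4.3.** *If $\mathcal F$ is $A$-regular, then:*

*(a) the class $\{Tf:f\in\mathcal F\}$ is $(CA\log\Delta)$-regular;*

*(b) the convex hull of $\mathcal F\cup-\mathcal F$ is $(CA/\eta^2)$-regular.*

**Proof Sketch.** For (a), the median of $O(\log\Delta)$ copies is accurate at all neighbors simultaneously. For (b), we sample many neurons at low accuracy and correct the result with fewer neurons at higher accuracy. We never record which neurons were sampled, so the width does not enter.

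Alternating (a) and (b) gives Theorem 3.1. Theorem 3.2 uses a different construction.

**Lemma 4.4.** *For every integer $\ell\ge1$, the class $\mathcal H_F$ has cost $CL^7(\log\Delta)^2\ell^34^\ell$ at accuracy $2^{-\ell}$.*

**Proof Sketch.** Sample neurons in proportion to their squared row norms. This one distribution gives a bounded-variance estimate for every normalized neuron in the next layer. Hence the noisy copy can reuse its samples. At constant depth and accuracy, it is a network of width $O(\log\Delta)$, and each of its neurons costs $O(\log\Delta)$.

Complete proofs are in Appendix A.

### 4.1 Extensions

**Convolutions and other aggregators.** Suppose each neuron chooses its operator from a list of $S$ operators, fixed for its layer. Assume that each operator maps zero to zero. Assume also that its value at a node depends on at most $\Delta$ nodes, determined by the example, and is $1$-Lipschitz in the maximum norm. This covers means, minima, quantiles, and self-connections. It covers a convolution with $S$ taps by keeping $S$ shifted copies of each neuron in the preceding layer. This copying preserves row norms and multiplies that layer's Frobenius norm by $\sqrt S$.

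**Corollary 4.5.** *In this setting, Theorem 3.1 holds with $dS$ in place of $d$. If the operators are positively homogeneous, Theorem 3.2 holds with $S\Delta$ in place of $\Delta$.*

**Attention.** Following [30], consider neurons of the form
$$
h(v)=\sum_{u\in\Gamma(v)}\pi_u\max\{z(u),0\},\qquad\pi_u\propto\exp\big(\beta\,\psi(z'(v),z''(u))\big).
$$
Here $\beta\ge1$, and $\psi$ is fixed and $1$-Lipschitz in the maximum norm. Each of $z,z',z''$ is a linear function of the previous layer with $\ell_1$ norm at most one.

**Corollary 4.6.** *For these networks, Theorem 3.1 holds with $\beta^4$ in place of $\log\Delta$, without any restriction on the degree.*

## 5 Conclusion

This work determines how the width-free sample complexity of max-aggregation networks depends on the degree. The costs of the layers multiply under $\ell_1$ constraints, while only two factors of $\log\Delta$ appear under Frobenius constraints.

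Some finer questions remain. We have not determined the logarithmic factors in $1/\epsilon$ or the best power of $L$ in Theorem 3.2. For $\mathcal H_1$ at constant degree and constant accuracy, the growth in depth lies between $2^{\Omega(L/\log L)}$ and $2^{O(L)}$. Which rate is correct?

## Appendix A: Proofs

**Organization.** Appendices A.1–A.3 prove the upper bounds. Appendices A.4 and A.5 prove the lower bounds, and Appendix A.6 proves the extensions.

We use three elementary facts. Relative entropy is additive over products and convex in its first argument. Taking a union of $S$ classes adds at most $\log S$ to the cost, by recording the class under a uniform prior. Finally, a class bounded by one has cost zero at accuracy one, using the zero function.

### A.1 Proof of Lemma 4.2

Fix $x_1,\dots,x_m$. Let $\bar f_\ell$ be the mean of the noisy copy of $f$ at accuracy $2^{-\ell}$, with $\bar f_0=0$. Then $|f-\bar f_J|\le2^{-J}$.

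Fix $\ell$ and draw independent copies at levels $\ell$ and $\ell-1$. Let $Q_f$ and $P$ be the product posterior and prior. Let $u\in\mathbb R^m$ be the difference of the two copies on the sample. We have
$$
\mathrm{KL}(Q_f\|P)\le2K_\ell,\qquad\mathbb E_{Q_f}\|u\|_2^2\le V:=9m4^{-\ell}.
$$
For $\tau>0$, the Donsker–Varadhan inequality gives
$$
\tau\,\mathbb E_{Q_f}\langle\sigma,u\rangle\le\frac{\tau^2V}2+2K_\ell+\log\mathbb E_P\,e^{\tau\langle\sigma,u\rangle-\tau^2\|u\|_2^2/2}.
$$
The last term does not depend on $f$. Its expectation over $\sigma$ is at most zero, by Jensen's inequality and $\cosh a\le e^{a^2/2}$. Optimizing $\tau$ yields
$$
\mathbb E\sup_f\sum_i\sigma_i(\bar f_\ell-\bar f_{\ell-1})(x_i)\le2\sqrt{VK_\ell}=6\cdot2^{-\ell}\sqrt{mK_\ell}.
$$
Sum over $\ell$ and divide by $m$. ∎

### A.2 Proofs for $\ell_1$ constraints

**Proof of Lemma 4.3(a).** Take $k$ independent copies of $f$ at accuracy $\delta$, and let $\hat f$ be their pointwise median. If the median has error greater than $s\delta$, so do at least $k/2$ copies. Markov's inequality and a union bound give
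$$
\Pr\big(|\hat f(u)-f(u)|>s\delta\big)\le(2/s)^k\qquad(s\ge1).\tag{1}
$$
Choose $k=\max\{4,\lceil\log_2\Delta\rceil\}$ and put $E=\max_{u\in\Gamma(o)}|\hat f(u)-f(u)|$. For $s\ge4$,
$$
\Pr(E>s\delta)\le\Delta(2/s)^k\le(4/s)^4.
$$
Consequently,
$$
\mathbb E\big(T\hat f(o)-Tf(o)\big)^2\le\mathbb EE^2\le\delta^2\Big(16+\int_4^\infty2s(4/s)^4\,ds\Big)=32\delta^2.
$$
With $\delta=\epsilon/6$, the accuracy is $\epsilon$ and the cost is at most $216kA\epsilon^{-2-\eta}$. ∎

**Proof of Lemma 4.3(b).** The class $\mathcal F\cup-\mathcal F$ is $2A$-regular. Write $f=\mathbb E_{h\sim\mu}h$, with $\mu$ finitely supported on this class. Set
$$
J=\lceil\log_2(2/\epsilon)\rceil,\qquad n_\ell=\Big\lceil\frac{36}\eta\,2^{(2+\eta/2)(J-\ell)}\Big\rceil .
$$
For each $\ell=1,\dots,J$, perform $n_\ell$ independent trials. A trial draws $h\sim\mu$ and then independent copies of $h$ at accuracies $2^{-\ell}$ and $2^{-\ell+1}$. At accuracy one we use the zero function. Let $D_{\ell,i}$ be the difference of these copies. Only their parameters are recorded, so by convexity the trial costs at most $4A2^{(2+\eta)\ell}$. Define
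$$
\phi=\sum_{\ell=1}^J\frac1{n_\ell}\sum_{i=1}^{n_\ell}D_{\ell,i}.
$$
The expectations telescope, so $|\mathbb E\phi(x)-f(x)|\le2^{-J}$. Since $\sum_{s\ge0}2^{-\eta s/2}\le4/\eta$,
$$
\operatorname{Var}\phi(x)\le\sum_\ell\frac{9\cdot4^{-\ell}}{n_\ell}\le\frac\eta4\,4^{-J}\sum_\ell2^{-\eta(J-\ell)/2}\le4^{-J}.
$$
The mean squared error is therefore at most $2\cdot4^{-J}\le\epsilon^2$. The total cost is at most
$$
\frac{148A}\eta\,2^{(2+\eta)J}\sum_\ell2^{-\eta(J-\ell)/2}\le\frac{592A}{\eta^2}\Big(\frac4\epsilon\Big)^{2+\eta}.\qquad∎
$$

**Proof of Theorem 3.1.** A vector in the $\ell_1$ unit ball is an average of signed coordinate vectors. Sampling $\lceil\epsilon^{-2}\rceil$ of them approximates its linear function to accuracy $\epsilon$. Each sample costs at most $\log(2d)$ under the uniform prior. Thus the first-layer preactivations form a $2\log(2d)$-regular class.

Apply Lemma 4.3(a) $L$ times and Lemma 4.3(b) $L-1$ times. The neurons of layer $L$ and their negatives form an $A$-regular class, with
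$$
A\le(C\log\Delta)^L\eta^{-2(L-1)}\log(2d).
$$
The class $\mathcal H_1$ lies in its convex hull, which has the same Rademacher complexity. Lemma 4.2 with $J=\lceil\log_2(2/\epsilon)\rceil$ gives
$$
\mathcal R_m(\mathcal H_1)\le\frac\epsilon2+\frac{48}\eta\sqrt{\frac{A\epsilon^{-\eta}}m}.
$$
Hence $N(\mathcal H_1,\epsilon)\le CA\eta^{-2}\epsilon^{-2-\eta}$. Finally, choose $\eta=(1+\log(1/\epsilon)/L)^{-1}$, so that $\epsilon^{-\eta}\le e^L$. ∎

### A.3 Proofs for Frobenius constraints

**Proof of Lemma 4.4.** We proceed in four steps.

*Step 1: Normalization.* We write each layer as an expectation, as in [8]. By homogeneity, we may assume $\|W^{(t)}\|_F=1$ for all $t$, absorbing the scale into $w$. The zero function is represented with $w=0$.

Let $\rho_{t,j}=\|W_j^{(t)}\|_2$ and $\pi_t(j)=\rho_{t,j}^2$, so that $\pi_t$ is a probability distribution. Neurons with $\rho_{t,j}=0$ vanish and can be ignored. Define $z_{t,j}=\langle W_j^{(t)},h^{(t-1)}\rangle/\rho_{t,j}$. Treat $f$ as the only preactivation of layer $L+1$, with row $w$ and $\rho_{L+1,1}=1$. Then
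$$
z_{t+1,k}=\mathbb E_{j\sim\pi_t}\big[c_{t,k,j}\,Tz_{t,j}\big],\qquad c_{t,k,j}=\frac{W^{(t+1)}_{kj}}{\rho_{t+1,k}\,\rho_{t,j}},\qquad\mathbb E_{j\sim\pi_t}c_{t,k,j}^2\le1.\tag{2}
$$
By induction, $|z_{t,j}|\le1$.

Fix an example. Let $U_t$ be the set of nodes reached from $o$ in exactly $L-t$ neighborhood steps, and let $\|\cdot\|_t$ be the maximum norm on $U_t$. We have $|U_t|\le\Delta^L$ and
$$
\|Tz-Tz'\|_t\le\|z-z'\|_{t-1}.\tag{3}
$$
The expected maximum of the squares of $n$ unit sub-Gaussian variables is at most $C\log(2n)$. Therefore, with $\lambda=C_0L\log\Delta$ for a large absolute constant $C_0$,
$$
\mathbb E\|\langle\xi,X\rangle\|_0^2\le\lambda,\qquad\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_t^2\le\lambda\sum_i\mathbb E\|Y_i\|_t^2.\tag{4}
$$
Here $\xi$ is a standard Gaussian vector and the $Y_i$ are any independent random node functions. The second inequality follows by symmetrizing and then conditioning on the $Y_i$.

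*Step 2: The noisy copy.* Fix $J\ge1$, and put $M_0=\lceil18\lambda JL^2\rceil$ and $M_s=4^sM_0$. We describe an architecture that does not depend on $f$.

Each layer $t\le L$ has *slots* $(r,i)$, for $1\le r\le J$ and $1\le i\le M_{J-r}$. The slot $(r,i)$ contains two *units*, of levels $r$ and $r-1$. If their preactivations are $\hat z$ and $\hat z'$, the slot outputs $D_{t,r,i}=T\hat z-T\hat z'$. A unit of level zero has preactivation zero. A unit of level $s\ge1$ has its own parameter vector $\theta$, and its preactivation is
$$
\frac{\langle\theta,X\rangle}{\sqrt{M_s}}\quad\text{in layer }1,\qquad\sum_{r=1}^s\frac1{M_{s-r}}\sum_{i=1}^{M_{s-r}}\theta_{r,i}D_{t,r,i}\quad\text{in layer }t+1\ge2.
$$
Layer $L+1$ has one unit, of level $J$. Its preactivation at $o$ is the output. Under the prior, all parameters are independent standard Gaussians.

To define $Q_f$, give each slot in layer $t$ an independent label $j_{t,r,i}\sim\pi_t$, shared by its two units. The output unit has label $1$. Given the labels, all parameters are independent Gaussians of variance one. For a unit with label $k$ and level $s$, the means are
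$$
\mathbb E\theta=\sqrt{M_s}\,W^{(1)}_k/\rho_{1,k}\quad\text{in layer }1,\qquad\mathbb E\theta_{r,i}=c_{t,k,j_{t,r,i}}\quad\text{in layer }t+1.
$$

*Step 3: Cost.* By convexity, the relative entropy is at most half the expected squared norm of the means. By (2), a unit of level $s$ contributes at most $M_s/2$. The total is at most
$$
\frac{M_J}2+L\sum_{r=1}^JM_{J-r}M_r\le2LJM_0^24^J\le CL^7(\log\Delta)^2J^34^J.\tag{5}
$$

*Step 4: Accuracy.* Let $\kappa_t=(1+1/L)^{t-1}$. We claim that a unit of level $s$ in layer $t$, conditioned on having any label $k$, satisfies
$$
\big(\mathbb E\|\hat z-z_{t,k}\|_{t-1}^2\big)^{1/2}\le\kappa_t2^{-s}.\tag{6}
$$
For $s=0$, this follows from $|z_{t,k}|\le1$. For $t=1$, it follows from (4).

Assume (6) in layer $t$. Consider a unit in layer $t+1$ with label $k$ and level $s\ge1$. Its preactivation $\hat z$ is the sum of
$$
Y_{r,i}=\frac{(c_{t,k,j_{t,r,i}}+\xi_{r,i})\,D_{t,r,i}}{M_{s-r}}\qquad(r\le s,\ i\le M_{s-r}),
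$$
where the $\xi_{r,i}$ are fresh standard Gaussians. Let $\mathcal G$ be generated by the labels and parameters of the layers below $t$. Given $\mathcal G$, the $Y_{r,i}$ are independent, because different slots use different labels and noise.

Let $\mu_{j,r}$ be the conditional mean, given $\mathcal G$, of $T\hat z'$ for a unit $\hat z'$ in layer $t$ with label $j$ and level $r$. This is the same for all such units, and $\mu_{j,0}=0$. Telescoping gives
$$
\mathbb E[\hat z\mid\mathcal G]=\mathbb E_{j\sim\pi_t}[c_{t,k,j}\,\mu_{j,s}].
$$
By (2), (3), (6), and the Jensen and Minkowski inequalities,
$$
\big(\mathbb E\|\mathbb E[\hat z\mid\mathcal G]-z_{t+1,k}\|_t^2\big)^{1/2}\le\kappa_t2^{-s}.
$$
Next, (3) and (6) show that $\mathbb E\|D_{t,r,i}\|_t^2\le9\kappa_t^24^{-r}$, conditionally on any label of that slot. Hence $\mathbb E\|Y_{r,i}\|_t^2\le18\kappa_t^24^{-r}/M_{s-r}^2$. Applying (4) conditionally on $\mathcal G$ yields
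$$
\mathbb E\|\hat z-\mathbb E[\hat z\mid\mathcal G]\|_t^2\le18\lambda\kappa_t^2\sum_{r=1}^s\frac{4^{-r}}{M_{s-r}}\le\frac{\kappa_t^24^{-s}}{L^2}.
$$
The triangle inequality proves (6) in layer $t+1$.

Since $\kappa_{L+1}<4$, the output has accuracy $2^{2-J}$. Take $J=\ell+2$ in (5). ∎

**Proof of Theorem 3.2.** Lemmas 4.2 and 4.4 give
$$
\mathcal R_m(\mathcal H_F)\le2^{-J}+CJ^{5/2}\sqrt{L^7(\log\Delta)^2/m}.
$$
Choose $J=\lceil\log_2(2/\epsilon)\rceil$. ∎

### A.4 Proof of Theorem 3.3

We first record a form of the standard lower bound for linear classes.

**Fact A.1.** *Let $B,p$ be positive integers and $\gamma=(3B)^{-1/2}$. There are $Bp$ points in $\{\pm1\}^{d_0}$, with $d_0\le(2B)^42^p$, on which linear functions of $\ell_1$ norm one realize every vector in $[-\gamma,\gamma]^{Bp}$.*

*Proof.* There is a multiset $R\subset\{\pm1\}^B$ of size at most $(2B)^4$ whose uniform element $r$ has four-wise independent uniform coordinates. For example, evaluate a random polynomial of degree at most three over a binary field of size between $B$ and $2B$, and keep one bit of each value.

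For every $u$, we have $\mathbb E\langle r,u\rangle^2=\|u\|_2^2$ and $\mathbb E\langle r,u\rangle^4\le3\|u\|_2^4$. Hölder's inequality gives $\mathbb E|\langle r,u\rangle|\ge\|u\|_2/\sqrt3$. The left side is the support function of the compact convex set
$$
\{\mathbb E[\varphi(r)\,r]:\ \varphi:R\to[-1,1]\}.
$$
This set therefore contains the ball of radius $1/\sqrt3$, and hence $[-\gamma,\gamma]^B$.

Index the coordinates by $(r,\omega)\in R\times\{\pm1\}^p$, and define $x_{i,j}(r,\omega)=r_i\omega_j$. Given targets $v_{i,j}$, choose $\varphi_j$ with $\mathbb E[\varphi_j(r)r_i]=v_{i,j}$ for all $i$. Let $w$ be a distribution on $(r,\omega)$ under which $r$ is uniform and $\mathbb E[\omega_j\mid r]=\varphi_j(r)$. Then $\|w\|_1=1$ and $\langle w,x_{i,j}\rangle=v_{i,j}$. ∎

Set $B=\lfloor\alpha^{2k}/(48\epsilon^2)\rfloor\ge1$ and $p=\lfloor\frac12\log_2d\rfloor\ge q$. In each tree, let $\Gamma(v)$ be the children of $v$.

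For $t=0,\dots,k$, we construct the following objects on the complete $\Delta$-ary tree of height $gt$:

- an index set $I_t$ of size $\lfloor Bp/q\rfloor b^t$;
- a neuron $h_a$ of layer $gt$ for every $a\in\mathbb F_q^{I_t}$, which is a linear function when $t=0$;
- an example $x_{i,s}$ for every $i\in I_t$ and $s\in\mathbb F_q$, with feature dimension $q^{bt}d_0$.

They will satisfy
$$
h_a(x_{i,s})=\gamma-\gamma\alpha^t\,\mathbf 1[a_i\ne s].\tag{7}
$$
For $t=0$, assign distinct points from Fact A.1 to the pairs $(i,s)$.

*The neurons at stage $t+1$.* Let $I_{t+1}=I_t\times\{1,\dots,b\}$. Regard $a\in\mathbb F_q^{I_{t+1}}$ as a matrix with rows $a_i\in\mathbb F_q^b$. Use one block of features for each $j\in\mathbb F_q^b$. On block $j$, run the stage-$t$ neuron $h_{aj}$, where $(aj)_i=\langle a_i,j\rangle$. Define
$$
h_a=T^g\Big(q^{-b}\sum_{j\in\mathbb F_q^b}h_{aj}\Big).
$$
This uses one averaging layer followed by $g-1$ layers with a single weight equal to one. Every row has $\ell_1$ norm at most one.

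*The examples at stage $t+1$.* Fix $(i,e)\in I_{t+1}$ and $s\in\mathbb F_q$. There are $q^{b-1}\le\Delta^g$ vectors $y\in\mathbb F_q^b$ with $y_e=s$. Assign them to the nodes $g$ steps below the root, using each at least once. Below a node assigned $y$, fill feature block $j$ with the stage-$t$ example $x_{i,\langle y,j\rangle}$. All features remain in $[-1,1]$.

By (7), the average computed at this node is
$$
\gamma-\gamma\alpha^t\Pr_j\big(\langle a_i-y,j\rangle\ne0\big)=\gamma-\gamma\alpha^{t+1}\mathbf 1[y\ne a_i].
$$
These values are nonnegative, so $T^g$ takes their maximum. The vector $a_i$ occurs among the assigned vectors exactly when $a_{i,e}=s$. This proves (7) at stage $t+1$.

For the remaining $L-gk$ layers, use weight one and identical subtrees, and set the output weight to one. By (7), the examples $x_{i,0}$ with $i\in I_k$ are shattered with margin $\gamma\alpha^k/2\ge2\epsilon$. Their number is at least
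$$
\frac{Bp}{2q}\,b^k\ge\frac cq(\alpha^2b)^k\frac{\log d}{\epsilon^2}.
$$
The width is at most $q^{bk}\le q^k\Delta^L$. The dimension is at most $q^k\Delta^L\epsilon^{-8}\sqrt d\le d$. ∎

### A.5 Proof of Theorem 3.4

Let $b=\lfloor(1+\log_2\Delta)/2\rfloor\ge1$ and $B=\lfloor1/(64\epsilon^2)\rfloor\ge1$. Use coordinate vectors $\mathbf e_{r,j,v}$, indexed by $r\in\{1,\dots,B\}$ and $j,v\in\mathbb F_2^b$. There are $B4^b\le d$ of them.

Given matrices $A_1,\dots,A_B\in\mathbb F_2^{b\times b}$, define a first-layer row for each $j\in\mathbb F_2^b$, and a single second-layer row, by
$$
W^{(1)}_j=\frac1{\sqrt{B2^b}}\sum_{r=1}^B\mathbf e_{r,j,A_rj},\qquad W^{(2)}=2^{-b/2}(1,\dots,1).
$$
Both matrices have Frobenius norm one.

For each entry $(A_r)_{i,e}$, we build a tree of height two that does not depend on the matrices. The root has a child $u_y$ for every $y\in\mathbb F_2^b$ with $y_e=1$. The node $u_y$ has a leaf with feature $\mathbf e_{r,j,v}$ for every pair $(j,v)$ with $v_i=\langle y,j\rangle$. Internal nodes have zero features. Every neighborhood has size at most $2^{2b-1}\le\Delta$.

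At $u_y$, neuron $j$ outputs $(B2^b)^{-1/2}$ if $(A_rj)_i=\langle y,j\rangle$, and zero otherwise. The second-layer preactivation there is
$$
B^{-1/2}\Pr_j\big((A_rj)_i=\langle y,j\rangle\big).
$$
This equals $B^{-1/2}$ if $y$ is row $i$ of $A_r$, and half that value otherwise. The root therefore outputs $B^{-1/2}$ if $(A_r)_{i,e}=1$, and $B^{-1/2}/2$ otherwise.

Thus $Bb^2$ examples are shattered with margin $1/(4\sqrt B)\ge2\epsilon$. For $L>2$, attach a path above the root. Set all remaining weights to one. ∎

### A.6 Proofs of the extensions

**Proof of Corollary 4.5.** Lemma 4.3(a) uses only the stated properties of the operator. Taking the union over $S$ operators adds $\log S$ to the cost. This is absorbed at each layer if the induction starts with $A=2\log(2dS)$.

For the Frobenius bound, homogeneity gives (2), with each neuron's own operator in place of $T$. Define $U_t$ using all the operators, so that $|U_t|\le(S\Delta)^L$, and take $\lambda=C_0L\log(S\Delta)$. Each slot now also records the operator of its label, under a uniform prior. This costs at most $\log S\le M_0$ per slot, which changes (5) by a constant factor. The accuracy argument is unchanged. ∎

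**Proof of Corollary 4.6.** It suffices to prove Lemma 4.3(a) for attention, with $\beta^4$ in place of $\log\Delta$. Approximate each of $z,z',z''$ by the median of $k=\lceil4\beta\rceil$ copies at accuracy $\delta\le1/(6\beta)$, clipped to $[-1,1]$. Let $E_u\le2$ be the largest of the errors in $z(u)$, $z'(o)$, and $z''(u)$.

The unnormalized attention weight of $u$ changes by a factor $r_u$ with $|r_u-1|\le\beta E_ue^{\beta E_u}$. The normalized weights change by at most $2\sum_u\pi_u|r_u-1|$ in $\ell_1$ norm. Hence the output error is at most
$$
3\beta\sum_u\pi_uE_ue^{\beta E_u}.
$$
By (1), $\Pr(E_u>s\delta)\le3(2/s)^k$. Splitting at $E_u=6\delta$ and integrating this tail gives
$$
\mathbb E\big[E_u^2e^{2\beta E_u}\big]\le36e^2\delta^2+216\,e^{4\beta}3^{-k}\delta^2\le C\delta^2.
$$
The weights $\pi_u$ are deterministic and sum to one. By Minkowski's inequality, the output has accuracy $C_1\beta\delta$ for an absolute constant $C_1\ge6$. With $\delta=\epsilon/(C_1\beta)$, the cost is at most $3kA\delta^{-2-\eta}\le C\beta^4A\epsilon^{-2-\eta}$. The proof of Theorem 3.1 now applies. ∎
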